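**Research Article**

Claude

*Autonomous unpublished manuscript*

# Optimal Rates under Error Bounds for Common Fixed Points and the Hybrid Steepest Descent Method

Let $C$ be the common fixed point set of $N\ge2$ nonexpansive mappings on an infinite-dimensional Hilbert space, with $d(0,C)\le1$. Suppose that the mappings are linearly regular with constant $\beta$, that their fixed point sets are linearly regular with constant $\kappa$, and that $\beta\kappa^2$ exceeds an absolute constant. For small $\varepsilon$, we show that order $\beta\kappa^2\log(1/\varepsilon)$ rounds of evaluations are necessary and sufficient to come within $\varepsilon$ of $C$. For the minimum norm point of $C$ the order is $\beta\kappa^2/\varepsilon^2$, and a hybrid steepest descent method attains it. The lower bounds cover randomized methods with any finite number of evaluations per round. We also determine the optimal exponent under Hölder error bounds with sufficiently large constants. The main tool is an extension theorem which replaces subgradient steps by nonexpansive mappings without revealing more information. An application to the constrained pseudoinverse is given.

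## 1. Introduction

Let $T_1,\dots,T_N$ be nonexpansive mappings on a real Hilbert space $H$. Put $C_i=\operatorname{Fix}(T_i)$, and assume that $C=\bigcap_iC_i$ is nonempty. Given $F,g:H\to H$, the general variational inequality asks for $u^*$ with $g(u^*)\in C$ and

$$GVI(F,g,C):\quad\langle F(u^*),x-g(u^*)\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

For $g=I$ this is the classical problem $VI(F,C)$. For $F=g=I$ its solution is $P_C0$, where $P_C$ is the metric projection. Yamada [1] proposed to solve $VI(F,C)$ with a nonexpansive mapping $T$, satisfying $\operatorname{Fix}(T)=C$, in place of $P_C$.

*Algorithm 1.1.* Starting from $u_0\in H$, put
$$u_{n+1}=Tu_n-\lambda_nF(Tu_n).\tag{1.2}$$

Yu and Chen [2] added a correction involving $g$. They also replaced $T$ by the $W$-mapping $U_N$ of [3], where

$$U_0=I,\qquad U_j=\omega_jT_jU_{j-1}+(1-\omega_j)I,\tag{1.3}$$

and allowed the weights $\omega_j$ to vary with $n$. Their aim was to weaken the restrictions on the parameters. This suggests a further question. If the parameters, and even the form of the iteration, are left free, how fast can such a method converge?

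Rates are usually derived from the error bounds

$$d(x,C_i)\le\beta\|x-T_ix\|^{\mu}\quad(1\le i\le N),\qquad d(x,C)\le\kappa\max_id(x,C_i)^{\nu},\tag{1.4}$$

where $\beta,\kappa\ge1$ and $\mu,\nu\in(0,1]$. We call the family *$(\beta,\kappa)$-regular* if (1.4) holds on $H$ with $\mu=\nu=1$.

Bauschke, Noll, and Phan [4] proved linear convergence of averaged iterations under such regularity; see also [5]. For fixed $N$, the usual argument gives $O(\beta^2\kappa^2\log(1/\varepsilon))$ steps. When $\mu\nu<1$, the rate of Borwein, Li, and Tam [6] gives $O(\varepsilon^{-(2-2\mu\nu)/(\mu\nu)})$ steps. Related rates for variational inequalities and best approximation appear in [7, 8].

Acceleration is known in two special cases. For one mapping, restarts of Halpern's iteration replace $\beta^2$ by $\beta$; versions of this idea are in [9–11]. For a fixed number of metric projections, the restarted fast gradient method [12], applied to $\sum_id(x,C_i)^2$, replaces $\kappa^2$ by $\kappa$. One might therefore expect order $\beta\kappa$ in general.

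We prove that the correct order is $\beta\kappa^2$. The table gives the optimal order of the number of rounds of evaluations of the $T_i$.

| Goal | Assumptions | Optimal order |
|---|---|---|
| $d(x,C)\le\varepsilon$ | $(\beta,\kappa)$-regular, $d(0,C)\le R$ | $\beta\kappa^2\log(R/\varepsilon)$ |
| $\lVert x-P_C0\rVert\le\varepsilon$ | $(\beta,\kappa)$-regular, $d(0,C)\le R$ | $\beta\kappa^2R^2/\varepsilon^2$ |
| $d(x,C)\le\varepsilon$ | (1.4) for $\lVert x\rVert\le2$, $\mu\nu<1$, $d(0,C)\le1$ | $\varepsilon^{-\chi}$ |

Here
$$\chi=\frac{1+\mu-2\mu\nu}{\mu\nu}.\tag{1.5}$$

The lower bounds assume $\dim H=\infty$ and $N\ge2$. In the first two rows we require $\beta\kappa^2\ge4608$ and $\varepsilon\le10^{-4}R$, and the implied constants are absolute. In the last row, $\beta\ge162$ and $\kappa\ge21$ are fixed and $\varepsilon\le1/8$. Thus the exponent of [6] can be improved when $\mu<1$, whereas no method improves it when $\mu=1$.

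The upper bounds are deterministic and evaluate each $T_i$ once per round. They combine (1.2), (1.3), and the restart idea just mentioned. The second extends to (1.1) when $F$ and $g$ are Lipschitzian, $g$ is strongly monotone, and $F$ is strongly monotone with respect to $g$.

The main contribution is the lower bounds. Hard examples for convex inequalities are classical [13], but subgradient projections are generally not even continuous [14]. We show that they can be replaced by nonexpansive mappings which guarantee the same decrease and hide the same information. As a consequence, the factor $\kappa^2$ is unavoidable even for two nonexpansive *retractions*, although $\kappa$ suffices for two projections.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$. The following results will be needed.

**Lemma 2.1** (Lieder [15]). *Let $T:H\to H$ be nonexpansive with a fixed point. If $y_0=x$ and $y_j=\frac1{j+1}x+\frac j{j+1}Ty_{j-1}$, then*
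$$\|y_j-Ty_j\|\le\frac{2\,d(x,\operatorname{Fix}(T))}{j+1}.$$

**Lemma 2.2** (a case of the minimax theorem [16]). *Let $Y\subset H$ be nonempty, convex, and weakly compact, and let $p_1,\dots,p_r$ be continuous convex functions on $H$. If every convex combination of the $p_l$ is nonpositive at some point of $Y$, then all the $p_l$ are nonpositive at a common point of $Y$.*

The next lemma follows by expansion.

**Lemma 2.3.** *Let $Q$ be a quadratic form on a real vector space, let $\bar z=\sum_lw_lz_l$ be a convex combination, and put $v=\frac12\sum_{l,l'}w_lw_{l'}Q(z_l-z_{l'})$. Then, for every $z$,*
$$\sum_lw_lQ(z-z_l)=Q(z-\bar z)+v.\tag{2.1}$$

*Definition 2.4.* A *method* works in rounds. In each round it chooses finitely many points and receives the values of all the $T_i$ at those points. After round $n$ it returns a point $x_n$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed. It may use full knowledge of $F$, $g$, and the constants of the problem.

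Only rounds are counted. For fixed $N$, our results also give the optimal order of the number of single evaluations.

## 3. Modified hybrid steepest descent method

We use (1.3) with $m$ copies of the same mapping and with the weights $\omega_j=j/(j+1)$. For $m\ge2$ and $1\le i\le N$, define

$$U_{i,0}=I,\qquad U_{i,j}=\frac j{j+1}T_iU_{i,j-1}+\frac1{j+1}I,\qquad E_i(x)=\frac1{m+1}\sum_{j=1}^m\|x-U_{i,j}x\|^2.$$

Put $W_mx=U_{i,m}x$, where $i$ is the first index that maximizes $E_i(x)$. Computing $W_mx$ takes $m$ rounds.

**Lemma 3.1.** *Let $x\in H$ and $c\in C$.*

(i) *We have $\|U_{i,j}x-c\|\le\|x-c\|$ and*
$$\|W_mx-c\|^2\le\|x-c\|^2-\max_iE_i(x).$$

(ii) *Suppose that $D=d(x,C_i)>0$, that the first inequality of (1.4) holds at the points $U_{i,j}x$, and that $m\ge4(2\beta)^{1/\mu}D^{1-1/\mu}$. Then $E_i(x)\ge D^2/8$.*

*Proof.* Write $y_j=U_{i,j}x$ and $a_j=\|x-c\|^2-\|y_j-c\|^2$. For $j\ge1$,
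$$\|y_j-c\|^2=\frac{\|x-c\|^2+j\|T_iy_{j-1}-c\|^2}{j+1}-\frac{\|x-y_j\|^2}j.$$
Hence $(j+1)a_j\ge ja_{j-1}+\|x-y_j\|^2$. Summation gives (i).

At least $(m+1)/2$ of the indices $1\le j\le m$ satisfy $j+1\ge(m+1)/2$. For these indices, Lemma 2.1 gives
$$d(y_j,C_i)\le\beta\Big(\frac{4D}{m+1}\Big)^{\mu}\le\frac D2.$$
Thus $\|x-y_j\|\ge D/2$, and (ii) follows. ∎

In particular, for a $(\beta,\kappa)$-regular family and $m=\lceil8\beta\rceil$,

$$\|W_mx-c\|^2\le\|x-c\|^2-\frac{d(x,C)^2}{8\kappa^2},\qquad x\in H,\ c\in C.\tag{3.1}$$

**Theorem 3.2.** (i) *If the family is $(\beta,\kappa)$-regular, $d(0,C)\le R$, and $0<\varepsilon<R$, then a point within $\varepsilon$ of $C$ can be found in $\lceil8\beta\rceil\lceil16\kappa^2\log(R/\varepsilon)\rceil$ rounds.*

(ii) *If (1.4) holds for $\|x\|\le2$, $\mu\nu<1$, $d(0,C)\le1$, and $0<\varepsilon<1$, then $O(\varepsilon^{-\chi})$ rounds suffice. The constant depends only on $\beta,\kappa,\mu,\nu$.*

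*Proof.* Taking $c=P_Cx$ in (3.1), we see that $W_m$ multiplies the squared distance to $C$ by at most $1-1/(8\kappa^2)$. Iteration from $0$ proves (i).

For (ii), start at $0$ and proceed in stages $r=1,\frac12,\frac14,\dots$. Assume that stage $r$ starts within $r$ of $C$. Put
$$\Delta=(r/2\kappa)^{1/\nu},\qquad m=\lceil4(2\beta)^{1/\mu}\Delta^{1-1/\mu}\rceil,$$
and apply $W_m$ exactly $\lceil8r^2/\Delta^2\rceil$ times.

By Lemma 3.1(i), all points used have norm at most $2$, and the distance of the iterates to $C$ never increases. While $d(x,C)>r/2$, some $d(x,C_i)$ is at least $\Delta$. The squared distance to $C$ then falls by at least $\Delta^2/8$. Hence the stage ends within $r/2$ of $C$.

The stage takes $O(r^2\Delta^{-1-1/\mu})=O(r^{-\chi})$ rounds. Since $\chi>0$, summation over $r>\varepsilon$ completes the proof. ∎

We now turn to (1.1). Let $F$ be $k$-Lipschitzian, let $g$ be Lipschitzian and $\delta$-strongly monotone, and suppose that, for some $\eta>0$,

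$$\langle Fu-Fv,gu-gv\rangle\ge\eta\|gu-gv\|^2,\qquad u,v\in H.\tag{3.2}$$

Then $g$ is a bijection, and $G=F\circ g^{-1}$ is $(k/\delta)$-Lipschitzian and $\eta$-strongly monotone. Therefore (1.1) has a unique solution $u^*$. In contrast with [2], we do not require $g(u^*)=u^*$.

**Algorithm 3.3.** Put $m=\lceil8\beta\rceil$, $n_0=\lceil2k^2/(\delta\eta)^2\rceil$, and $\lambda_n=2/(\eta(n+n_0))$. Given $u_0\in H$, define
$$g(u_{n+1})=W_m\big(g(u_n)-\lambda_nF(u_n)\big),\qquad n\ge0.\tag{3.3}$$

The inversion of $g$ is taken to be exact. It involves no evaluation of the $T_i$.

**Theorem 3.4.** *Let $F$ and $g$ be as above, and let the family be $(\beta,\kappa)$-regular. After $n\ge1$ steps, which take at most $9\beta n$ rounds,*
$$\delta\|u_n-u^*\|\le\frac{n_0\|g(u_0)-g(u^*)\|}n+\frac{6\kappa\|F(u^*)\|}{\eta\sqrt n}.\tag{3.4}$$

*Proof.* Put $x_n=g(u_n)$, $x^*=g(u^*)$, $y_n=x_n-\lambda_nGx_n$, and $s_n=\|x_n-x^*\|^2$. Since $\lambda_n\le\eta\delta^2/k^2$, the mapping $I-\lambda_nG$ has squared Lipschitz constant at most $1-\lambda_n\eta$. By (1.1),
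$$\langle-Gx^*,y_n-x^*\rangle\le\|F(u^*)\|\,d(y_n,C).$$
Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and (3.1), we obtain
$$\begin{aligned}s_{n+1}&\le(1-\lambda_n\eta)s_n+2\lambda_n\|F(u^*)\|\,d(y_n,C)-\frac{d(y_n,C)^2}{8\kappa^2}\\&\le(1-\lambda_n\eta)s_n+8\kappa^2\lambda_n^2\|F(u^*)\|^2.\end{aligned}$$
With $l=n+n_0$ and $B=32\kappa^2\|F(u^*)\|^2/\eta^2$, this gives
$$l(l-1)s_{n+1}\le(l-1)(l-2)s_n+B.$$
Since $n_0\ge2$, summation yields $n^2s_n\le n_0^2s_0+nB$. Finally, $\delta\|u_n-u^*\|\le\sqrt{s_n}$. ∎

## 4. Nonexpansive mappings for convex inequalities

On $H\times H$, consider the quadratic form $Q(x,y)=\|x\|^2-\|y\|^2$. A set is the graph of a nonexpansive mapping exactly when $Q(z-z')\ge0$ for any two of its points.

The next result is a constrained form of Kirszbraun's theorem [17]. The reduction to barycenters in Step 2 is classical [18]. Convex functions on $H\times H$ were used for extension problems by Reich and Simons [19]. The additional argument, which preserves the constraint, is Step 3.

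**Theorem 4.1.** *Let $h:H\times H\to(-\infty,\infty]$ be convex and lower semicontinuous. Assume that*
$$\mathcal D(x)=\{y:h(x,y)\le\|x\|^2-\|y\|^2\}$$
*is nonempty for every $x\in H$. Let $\Omega\subset H$, possibly empty, and let $S:\Omega\to H$ be nonexpansive with $Sx\in\mathcal D(x)$ on $\Omega$. Then $S$ has a nonexpansive extension to $H$ with $Sx\in\mathcal D(x)$ everywhere.*

*Proof.* There are three steps.

*Step 1: properties of $\mathcal D$.* The function $h$ is proper, so it has a continuous affine minorant. Completing squares gives a constant $M$ such that
$$\|y\|\le\|x\|+M,\qquad y\in\mathcal D(x).\tag{4.1}$$
The function $h(x,y)+\|y\|^2$ is convex and weakly lower semicontinuous. Hence $\mathcal D(x)$ is convex and weakly compact, and
$$x_n\to x,\quad y_n\rightharpoonup y,\quad y_n\in\mathcal D(x_n)\quad\Longrightarrow\quad y\in\mathcal D(x).\tag{4.2}$$

*Step 2: reduction to one ball.* By Zorn's lemma, it suffices to extend $S$ to one more point $x$. This is immediate if $\Omega$ is empty. Otherwise, weak compactness allows us to consider only finitely many points $z_1,\dots,z_r$ of the graph of $S$. By Lemma 2.2, it suffices to find, for each probability vector $(w_l)$, a point $y\in\mathcal D(x)$ with
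$$\sum_lw_lQ((x,y)-z_l)\ge0.$$

Define $\bar z=(\bar x,\bar y)$ and $v$ as in Lemma 2.3. Nonexpansivity gives $v\ge0$. Convexity and (2.1) give
$$h(\bar z)\le\sum_lw_lQ(z_l)=Q(\bar z)+v.\tag{4.3}$$
By (2.1) again, we must show that $\mathcal D(x)$ meets the ball
$$B=\{y:\|y-\bar y\|^2\le\|x-\bar x\|^2+v\}.$$

*Step 3: a connectedness argument.* For $0<\lambda\le1$, put
$$x_\lambda=\bar x+\lambda^{-1}(x-\bar x),\qquad Y_\lambda=(1-\lambda)\bar y+\lambda\mathcal D(x_\lambda).$$
Let $y\in Y_\lambda$ and $z=(x,y)$. Then $z=(1-\lambda)\bar z+\lambda z'$ for some $z'$ with $h(z')\le Q(z')$. By (4.3) and (2.1),
$$\begin{aligned}h(z)-Q(z)&\le(1-\lambda)v+(1-\lambda)Q(\bar z)+\lambda Q(z')-Q(z)\\&=(1-\lambda)\big(v+\lambda^{-1}Q(z-\bar z)\big).\end{aligned}$$
If $y\notin B$, then $Q(z-\bar z)<-v\le0$, so the last expression is nonpositive. Therefore
$$Y_\lambda\subset B\cup\mathcal D(x).\tag{4.4}$$

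Suppose that $B$ and $\mathcal D(x)$ are disjoint. Being weakly compact, they are at positive distance. Each $Y_\lambda$ is nonempty and convex, so it lies in exactly one of them.

By (4.1) and (4.2), the set of $\lambda$ for which $Y_\lambda$ meets $B$ is closed in $(0,1]$. The same holds with $\mathcal D(x)$ in place of $B$. Since $(0,1]$ is connected and $Y_1=\mathcal D(x)$, every $Y_\lambda$ lies in $\mathcal D(x)$.

On the other hand, (4.1) gives
$$\|y-\bar y\|\le\|x-\bar x\|+\lambda(\|\bar x\|+\|\bar y\|+M),\qquad y\in Y_\lambda.$$
Thus the distance from $Y_\lambda$ to $B$ tends to zero with $\lambda$. This contradiction completes the proof. ∎

Fix a unit vector $e$. We apply the theorem to two kinds of convex inequalities.

*Definition 4.2.* Let $f:H\to\mathbb R$ be convex, with $Z_f=\{f\le0\}$ nonempty.

(I) The function $f$ is of *type I* if it is $1$-Lipschitzian. A nonexpansive mapping $S:H\to H$ is *adapted* to it if
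$$\|Sx-c\|^2\le\|x-c\|^2-f(x)_+^2,\qquad x\in H,\ c\in Z_f.\tag{4.5}$$

(II) The function $f$ is of *type II* if $f+\langle\cdot,e\rangle$ is $\frac13$-Lipschitzian. A nonexpansive mapping $S:H\to H$ is *adapted* to it if, for all $x\in H$ and $c\in Z_f$,
$$\|Sx-c\|\le\|x-c\|,\qquad f(x)-\langle Sx-x,e\rangle+\tfrac13\|Sx-x\|\le0.\tag{4.6}$$

The type is regarded as part of the data. Inequality (4.5) is the basic estimate for Polyak's subgradient step [20].

**Lemma 4.3.** *If $S$ is adapted to $f$, then $\operatorname{Fix}(S)=Z_f$. In type I,*
$$f(x)_+^2\le2\,d(x,Z_f)\,\|x-Sx\|.\tag{4.7}$$
*In type II, $S$ is a retraction onto $Z_f$.*

*Proof.* Taking $c=x$ shows that $S$ fixes $Z_f$. In type I, take $c=P_{Z_f}x$ and use
$$\|x-c\|^2-\|Sx-c\|^2\le2\|x-c\|\|x-Sx\|.$$
This gives (4.7). In type II, the left side of the second inequality in (4.6) is at least $f(Sx)$, so $Sx\in Z_f$. In both cases there are no other fixed points. ∎

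**Theorem 4.4.** *Let $f_1\le f_2\le\dots\le f$ be functions of the same type. One can choose mappings $S_n$ adapted to $f_n$ successively, using only $f_1,\dots,f_n$ to choose $S_n$, so that some $S$ adapted to $f$ satisfies*
$$Sx=S_nx\qquad\text{whenever }f(x)=f_n(x).\tag{4.8}$$

*Proof. Step 1: Theorem 4.1 applies.* With $y=Sx$, condition (4.5) says that $h(x,y)\le Q(x,y)$, where
$$h(x,y)=f(x)_+^2+2\sup_{c\in Z_f}\langle x-y,c\rangle.$$
This function is convex and lower semicontinuous. Since $f(x)_+\le d(x,Z_f)$, the point $P_{Z_f}x$ belongs to $\mathcal D(x)$.

In type II, replace $f(x)_+^2$ by the indicator function of the closed convex set
$$\{(x,y):f(x)-\langle y-x,e\rangle+\tfrac13\|y-x\|\le0\}.$$
If $f(x)\le0$, then $x\in\mathcal D(x)$. Otherwise take $p\in\partial f(x)$, so that $\|p+e\|\le\frac13$, and put $y=x-2f(x)p/\|p\|^2$. This is the reflection of $x$ in a hyperplane separating it from $Z_f$, so the first inequality in (4.6) holds. The second follows from
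$$\|p\|^2+2\langle p,e\rangle+\tfrac23\|p\|\le\big(\tfrac19-1\big)+\tfrac89=0.$$

*Step 2: successive extensions.* Suppose that $f'\le f''$ and $f'(x)=f''(x)$. Since $Z_{f''}\subset Z_{f'}$, a value permitted at $x$ for $f'$ is also permitted for $f''$.

Theorem 4.1 with $\Omega=\emptyset$ provides $S_1$. Given $S_n$, restrict it to $\{f_n=f_{n+1}\}$ and extend the restriction to a mapping $S_{n+1}$ adapted to $f_{n+1}$.

The sets $\Omega_n=\{f_n=f\}$ increase, and $S_l=S_n$ on $\Omega_n$ for $l\ge n$. These restrictions therefore define a nonexpansive mapping on $\bigcup_n\Omega_n$ whose values are permitted for $f$. One more application of Theorem 4.1 gives $S$. ∎

*Remark 4.5.* Let points $x_1,x_2,\dots$ be presented one at a time, and let $f_n$ be the maximum of the linearizations of $f$ at $x_1,\dots,x_n$. The answers $S_nx_n$ then require one value and one subgradient of $f$ each. By (4.8), they are all values of one nonexpansive mapping adapted to $f$. This mapping may depend on the points presented, so randomized methods need the further argument given next.

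## 5. Optimality of the rates

In this section $\dim H=\infty$. Fix orthonormal vectors $e,e'$. For an orthonormal sequence $(e_j)$ orthogonal to both, write
$$t=\langle x,e\rangle,\qquad s=\langle x,e'\rangle,\qquad\xi_j=\langle x,e_j\rangle.$$
Functions of $(t,s,\xi)\in\mathbb R^2\times\ell^2$ then become functions on $H$.

A *chain* is a nondecreasing sequence of such functions $f_n$ with the following properties. The $f_n$ and $f=\sup_nf_n$ are of the same type. Each $f_n$ depends only on $t,s,\xi_1,\dots,\xi_n$. Finally, there are numbers $\tau_j>0$ such that

$$f=f_n\quad\text{wherever }|\xi_j|\le\tau_j\text{ for all }j\ge n.\tag{5.1}$$

Chains of this kind are a standard device for convex minimization [13, 21, 22]. Theorem 4.4 makes them available for nonexpansive mappings.

**Lemma 5.1.** *Fix a chain, a method, and nonexpansive mappings $T_2,\dots,T_N$. There are a sequence $(e_j)$ and a mapping $T_1$ adapted to $f$, both independent of the random seed, such that with probability at least $1/2$,*
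$$|\langle x_n,e_j\rangle|\le\tau_j\qquad\text{for all }j>n\ge0.\tag{5.2}$$

*Proof.* We select the $e_j$ as a subsequence of a fixed orthonormal sequence orthogonal to $e,e'$. Suppose that $e_1,\dots,e_n$ and the mappings $S_1,\dots,S_n$ of Theorem 4.4 have been chosen.

Consider the auxiliary run in which $S_l$ is used for $T_1$ in round $l$. Let $X_n$ consist of the points chosen in rounds $1,\dots,n+1$ and the outputs $x_0,\dots,x_n$. This is a finite random set, determined by the seed and the choices already made. An orthonormal sequence tends weakly to zero. By dominated convergence, we can therefore select $e_{n+1}$ so that
$$\Pr\Big\{\max_{x\in X_n}|\langle x,e_{n+1}\rangle|>\tau_{n+1}\Big\}\le2^{-n-2}.$$
This determines $f_{n+1}$ on $H$, and we choose $S_{n+1}$.

Let $T_1=S$ be given by Theorem 4.4. With probability at least $1/2$, none of the displayed events occurs. Every point chosen in round $l$ then satisfies $|\xi_j|\le\tau_j$ for $j\ge l$. By (5.1) and (4.8), $T_1=S_l$ at that point. Hence the auxiliary run coincides with the true run, and (5.2) holds. ∎

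We can now prove the main result.

**Theorem 5.2.** *Let $\dim H=\infty$, $N\ge2$, $R>0$, and $\beta,\kappa\ge1$ with $\beta\kappa^2\ge4608$. Fix any method.*

(i) *There is a $(\beta,\kappa)$-regular family with $d(0,C)=R$ such that, with probability at least $1/2$,*
$$d(x_n,C)\ge\frac R2\exp\Big(-\frac{2304\,n}{\beta\kappa^2}\Big)\qquad\text{for all }n.\tag{5.3}$$

(ii) *For each $n\ge\beta\kappa^2$, there is a $(\beta,\kappa)$-regular family with $d(0,C)\le R$ such that, with probability at least $1/2$,*
$$\|x_n-P_C0\|\ge10^{-3}R\sqrt{\beta\kappa^2/n}.\tag{5.4}$$

*If $\beta=1$, then in both parts $T_1$ can be taken to be a retraction, $T_2$ the projection onto $e^\perp$, and $T_i=I$ for $i\ge3$.*

*Proof.* Put $\Gamma=(\beta\kappa^2/1152)^{1/2}\ge2$, and let $T_i=I$ for $i\ge3$.

*Step 1: construction of regular families.* Suppose that $(\varphi_l)$ is a type I chain, independent of $t$, whose supremum $\varphi$ satisfies
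$$d(x,Z)\le\Gamma\varphi(x)_+,\qquad Z=\{\varphi\le0\}.\tag{5.5}$$
We construct a $(\beta,\kappa)$-regular family such that (5.2) holds with probability at least $1/2$, and $C$ is either $Z$ or $Z\cap e^\perp$.

If $\kappa\le24$, let $T_2=I$ and apply Lemma 5.1 to $(\varphi_l)$. By (4.7) and (5.5),
$$d(x,Z)\le2\Gamma^2\|x-T_1x\|\le\beta\|x-T_1x\|.$$
Since $C=C_1=Z$, the family is regular.

If $\kappa>24$, let $T_2$ be the projection onto $e^\perp$. We apply Lemma 5.1 to one of two chains.

* If $\beta\ge4$, put $\gamma=\sqrt\beta/2$ and $f_l=(\varphi_l-t/\gamma)/\sqrt2$. This chain is of type I. Increasing $t$ shows that $d(x,C_1)\le\sqrt2\gamma f(x)_+$. By (4.7), $d(x,C_1)\le\beta\|x-T_1x\|$.
* If $\beta<4$, put $\gamma=1/3$ and $f_l=\varphi_l/3-t$. This chain is of type II. Hence $T_1$ is a retraction, and $d(x,C_1)\le\|x-T_1x\|$.

In both cases $C_1=\{\gamma\varphi\le t\}$, $C=Z\cap e^\perp$, and $\Gamma/\gamma\le\kappa/4$. Given $x$, put $D=\max_id(x,C_i)$ and $p=P_{C_1}x$. Then $|\langle p,e\rangle|\le2D$, and so $\varphi(p)\le2D/\gamma$. Since $Z$ is invariant under translation along $e$,
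$$d(x,C)\le D+2D+2\Gamma D/\gamma\le(3+\kappa/2)D\le\kappa D.$$
Thus this family is regular as well.

*Step 2: proof of (i).* Put $\rho=(1-2\Gamma^{-2})^{1/2}$. Let $(z_j)_{j\ge1}$ be the positive geometric sequence with ratio $\rho$ and $\sum_jz_j^2=R^2$. Define
$$\psi_l=\Big((\xi_l-z_l)^2+\Gamma^{-2}\sum_{j<l}(\xi_j-z_j)^2\Big)^{1/2},\qquad\varphi_l=\max_{j\le l}\psi_j.$$
These functions are convex and $1$-Lipschitzian. We have $Z=\{\xi=z\}$, and letting $l\to\infty$ gives (5.5). Moreover,
$$\psi_{l+1}^2-\psi_l^2=(\xi_{l+1}-z_{l+1})^2-(1-\Gamma^{-2})(\xi_l-z_l)^2.$$

Choose $0<\tau\le1/2$ with $(1+\tau)^2\rho^2\le(1-\tau)^2(1-\Gamma^{-2})$, and put $\tau_j=\tau z_j$. If $|\xi_j|\le\tau_j$ for all $j\ge n$, then $\psi_{l+1}\le\psi_l$ for all $l\ge n$. Thus $(\varphi_l)$ is a chain.

For the family of Step 1, $d(0,C)=R$. On the event (5.2),
$$d(x_n,C)^2\ge\frac14\sum_{j>n}z_j^2=\frac{R^2\rho^{2n}}4.$$
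Since $\Gamma\ge2$, we have $\rho\ge\exp(-2/\Gamma^2)$. This proves (5.3).

*Step 3: proof of (ii).* Put $\zeta=2/\Gamma\le1$ and $\alpha=R/(5\zeta n)$. Choose $2\alpha\ge a_1>\dots>a_{2n}\ge\alpha$, and define
$$b_j=a_j+\zeta^2\sum_{i=1}^{2n}a_i,\qquad\varphi_l=\frac12\max_{j\le\min\{l,2n\}}(b_j-\xi_j-\zeta s).$$
This is a type I chain with $\tau_j=\tau$, provided that $2\tau$ is smaller than $\alpha$ and than every gap $a_j-a_{j+1}$. Increasing $s$ by $\Gamma\varphi(x)_+$ leads into $Z$, so (5.5) holds.

Take the family of Step 1, and let $u^*=\sum_ja_j(e_j+\zeta e')$. This point belongs to $C$ and satisfies all $2n$ constraints with equality. For $x\in C$,
$$\langle u^*,x-u^*\rangle=\sum_ja_j(\xi_j+\zeta s-b_j)\ge0.$$
Hence $u^*=P_C0$. Since $\zeta^2n\ge4$,
$$\|u^*\|^2\le8n\alpha^2+16\zeta^2n^2\alpha^2\le18\zeta^2n^2\alpha^2\le R^2.$$
On the event (5.2), the coordinates $n<j\le2n$ give
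$$\|x_n-u^*\|\ge\frac{\alpha\sqrt n}2=\frac{R\Gamma}{20\sqrt n}.$$
This implies (5.4). Finally, $\beta=1$ forces $\kappa>24$, so the last assertion follows from Step 1. ∎

Part (i) matches Theorem 3.2(i). Part (ii) matches Theorem 3.4 with $F=g=I$ and $u_0=0$. The next result matches Theorem 3.2(ii).

**Theorem 5.3.** *Let $\dim H=\infty$, $N\ge2$, $\mu\nu<1$, $0<\varepsilon\le1/8$, and $n=\lceil5\varepsilon^{-\chi}\rceil$. For every method there is a family with $d(0,C)\le1$, satisfying (1.4) for $\|x\|\le2$ with $\beta=162$ and $\kappa=21$, such that $d(x_n,C)>\varepsilon$ with probability at least $1/2$.*

*Proof. Step 1: the chain.* Put
$$r=\varepsilon^{1/\nu},\qquad q=\frac{2\mu}{1+\mu},\qquad\alpha=r^{1/q},\qquad\gamma=r/\alpha\ge1.$$
Then $\varepsilon^2/\alpha^2=\varepsilon^{-\chi}$, so $5\varepsilon^2\le n\alpha^2\le6\varepsilon^2$. Choose $a_j$ and $\tau$ as in Step 3 of the preceding proof. With $j$ ranging over $1\le j\le\min\{l,2n\}$, define
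$$f_l=\max\Big\{\frac{\max_j(a_j-\xi_j)-t/\gamma}{\sqrt2},\ \Big(\sum_j(-\alpha-\xi_j)_+^2\Big)^{1/2},\ -t\Big\}.$$
This is a type I chain. Apply Lemma 5.1, with $T_2$ the projection onto $e^\perp$ and $T_i=I$ for $i\ge3$. Then
$$C=\{t=0,\ \xi_j\ge a_j\text{ for }j\le2n\}.$$
Hence $d(0,C)\le2\alpha\sqrt{2n}\le8\varepsilon\le1$. On the event (5.2), $d(x_n,C)^2\ge n\alpha^2/4>\varepsilon^2$.

*Step 2: regularity of the mappings.* Let $\|x\|\le2$ and $w=f(x)_+\le3$. Raise $t$ to $0$ if it is negative, and raise each $\xi_j<-\alpha$, $j\le2n$, to $-\alpha$. This moves $x$ by at most $2w$. A further increase of $t$ by at most
$$\gamma\min\{\sqrt2w,3\alpha\}\le3r(w/\alpha)^q=3w^q$$
leads into $C_1$. Therefore $d(x,C_1)\le2w+3w^q\le9w^q$. Together with (4.7), this gives
$$d(x,C_1)\le9^{1+\mu}2^\mu\|x-T_1x\|^\mu\le162\|x-T_1x\|^\mu.$$
The bound for $T_2$ holds because $d(x,C_2)=\|x-T_2x\|\le2$.

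*Step 3: regularity of the sets.* Put $D=\max_id(x,C_i)\le3$ and $p=P_{C_1}x$. Then $0\le\langle p,e\rangle\le2D$, and
$$a_j-\langle p,e_j\rangle\le\min\{2D/\gamma,3\alpha\}\le3\alpha(D/r)^\nu=3\alpha D^\nu/\varepsilon.$$
Consequently $d(x,C)\le3D+3\alpha\sqrt{2n}\,D^\nu/\varepsilon\le21D^\nu$. ∎

*Remark 5.4.* When $\kappa=1$, the proof of Theorem 5.2 uses only one mapping. Taking $\beta=4608n$ in (5.3) gives $\|x_n-T_1x_n\|\ge R/(18432n)$ with probability at least $1/2$. Thus, in infinite dimension, the order in Lemma 2.1 cannot be improved by randomization or parallel evaluation. For deterministic sequential methods, Park and Ryu [10] proved optimality with the exact constant.

## 6. Application to constrained generalized pseudoinverse

Let $K=\operatorname{Fix}(T_1)$, let $A\ne0$ be a bounded linear operator on $H$, and let $b\in A(K)$. Let $\theta$ be a convex function whose derivative is $k$-Lipschitzian and $\eta$-strongly monotone. As in [2], $\hat A_{K,\theta}(b)$ denotes the minimizer of $\theta$ on
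$$S_b=\{x\in K:Ax=b\}.$$
For $\theta=\frac12\|\cdot\|^2$ we write $\hat A_K(b)$.

The mapping $T_2x=x-\|A\|^{-2}A^*(Ax-b)$ is nonexpansive, and its fixed points are the solutions of $Ax=b$. If $(T_1,T_2)$ is $(\beta,\kappa)$-regular, then Algorithm 3.3 with $F=\theta'$ and $g=I$ converges to $\hat A_{K,\theta}(b)$ at the rate (3.4).

The following result measures the cost of replacing $P_K$ by another nonexpansive mapping.

**Theorem 6.1.** *Let $\dim H=\infty$, $A=\langle\cdot,e\rangle e$, $\kappa\ge68$, and $0<\varepsilon\le10^{-4}R$. Consider the closed convex sets $K$ for which $S_0=K\cap e^\perp$ is nonempty, $\|\hat A_K(0)\|\le R$, and*
$$d(x,S_0)\le\kappa\max\{d(x,K),|\langle x,e\rangle|\},\qquad x\in H.\tag{6.1}$$

(i) *If $K$ is given by $P_K$, then $\hat A_K(0)$ can be found within $\varepsilon$ by $O(\log(\kappa R/\varepsilon))$ evaluations.*

(ii) *If $K$ is given by an arbitrary nonexpansive retraction onto $K$, then order $\kappa^2R^2/\varepsilon^2$ evaluations are sufficient. In the worst case they are also necessary for success with probability greater than $1/2$.*

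*Proof.* Part (ii) is the case $\beta=1$ of Theorems 3.4 and 5.2(ii).

For (i), put $\hat x=\hat A_K(0)$. Since $\langle\hat x,x-\hat x\rangle\ge-R\,d(x,S_0)$, inequality (6.1) shows that $\hat x$ minimizes
$$\langle\hat x,x\rangle+\kappa R\big(d(x,K)+|\langle x,e\rangle|\big)$$
on $H$. By the subdifferential sum rule, $\lambda e-\hat x$ is normal to $K$ at $\hat x$ for some $|\lambda|\le\kappa R$. Thus $\hat x=P_K(\lambda e)$.

It follows that the continuous nondecreasing function $\lambda\mapsto\langle P_K(\lambda e),e\rangle$ has a zero in $[-\kappa R,\kappa R]$. At any zero, the point $p=P_K(\lambda e)$ lies in $S_0$ and satisfies $\langle p,c-p\rangle\ge0$ for all $c\in S_0$. Hence $p=\hat x$.

Bisection locates a zero within $\varepsilon$ in $O(\log(\kappa R/\varepsilon))$ evaluations. Since $P_K$ is nonexpansive, one more evaluation gives the required point. ∎
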